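# How Many Scenarios Explain a Typical First-Stage Decision? Generic Lower Bounds and Sharp Newsvendor Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of scenarios explains an optimal decision of a two-stage stochastic program if the decision stays optimal for some distribution on that set. Belfer, Brotcorne, Lefebvre and Roland proved that $n+1$ scenarios suffice for linear programs with $n$ first-stage variables. We study how far this bound can be improved on typical instances with $N$ equally likely scenarios.

For programs with complete recourse, generic right-hand sides and Gaussian-perturbed first-stage costs, a decision in the relative interior of an $r$-dimensional face needs at least $(r+1)/2$ scenarios. This holds with probability $1-O(1/N)$ when the dimension, the Lipschitz constant and the noise level are fixed.

We then find the exact asymptotics for the $n$-item newsvendor problem with independent continuous demands, cost ratios bounded away from 0 and 1, and $N=n^{\gamma+o(1)}\ge 2n$ samples. For generic costs, the smallest explanation has $\big(\frac{2\gamma-1}{4\gamma-3}+o(1)\big)n$ scenarios with high probability. If $\gamma>1$ and the probabilities must be multiples of $1/N$, the constant becomes $\max\{1,\frac{2\gamma-1}{4\gamma-4}\}$.

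**Keywords:** explainability, stochastic programming, scenario reduction, average-case analysis

## 1 Introduction

The solution of a Two-Stage Stochastic Program (TSSP) is a compromise between many scenarios, and a user who wants to understand it cannot inspect them all. Retrospective scenario reduction, introduced by Rathi et al. (2024), offers the user a few scenarios that lead to the same decision once they are reweighted. The fewer they are, the more useful the explanation.

Belfer et al. (2026) prove that $\rho+1$ scenarios always suffice, where $\rho$ is a rank parameter bounded by the number $n$ of first-stage variables. They then develop three bilevel models to search below this bound. The *sparse* model allows arbitrary probabilities. The *unit* model, which they recommend, allows multiples of $1/N$. The *cluster* model picks one representative in each class of a given partition.

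This paper asks how much such a search can achieve. A worst-case example does not answer the question, since typical instances could be much easier. There are in fact two reasons to expect savings. A scenario whose recourse function has a kink at the decision supplies a whole segment of subgradients, and a large sample offers many subsets to choose from. We show that on perturbed programs with many scenarios, these two effects save at most a factor of two for an interior decision. For the sampled newsvendor problem, we determine the exact asymptotic saving.

### 1.1 Related Literature

The closest work is Belfer et al. (2026). Their bound follows from Carathéodory's theorem, and they study smaller explanations computationally. In learning theory, Hanneke et al. (2025) give a Carathéodory theorem for sums of convex functions and prove worst-case upper and lower bounds for weighted data selection. Liu and Wang (2026) continue this line of work. Those lower bounds use specially built data sets, whereas ours hold for most instances of a model.

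A second line of work concerns approximation. Rujeerapaiboon et al. (2022) establish limits of scenario reduction in Wasserstein distance. Carmel and Krauthgamer (2025) study small samples that approximately preserve median objectives. Barak-Pelleg and Berend (2026) study the accuracy of estimators computed from a few selected observations. To our knowledge, no earlier result gives the typical size of an exact explanation in growing dimension.

Our proofs use several known ideas. The perturbation model is that of smoothed analysis (Spielman and Teng 2004). The volume identity behind Section 3 is the mixed-cell formula of Huber and Sturmfels (1995), which we rederive in our setting. Comparing the number of candidates with their success probability is standard for random balancing problems (Karmarkar et al. 1986, Turner et al. 2020). Here, however, the weights depend on the selected scenarios, and the target depends on the whole sample. We handle this with a planted construction and the spread theorem of Frankston et al. (2021).

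### 1.2 Contributions

1. We prove a lower bound for TSSPs with complete recourse, generic right-hand sides and perturbed costs. For interior decisions and sufficiently many scenarios, it is within a factor of two of $\rho+1$ (Theorem 3.1).

2. For the newsvendor problem with independent continuous demands and polynomially many samples, we determine the leading constant of the smallest explanation. We do so for the sparse model with generic costs, and for the unit model when $\gamma>1$. In particular, $\rho+1$ is asymptotically exact for generic costs when $2n\le N\le n^{1+o(1)}$ (Theorem 4.2).

3. For the same problem, we show that the cluster model needs $\Omega(\min\{n^2,N\})$ scenarios if the partition is independent of the demands. We also give a lower bound on how far the decision moves when too few scenarios are kept (Proposition 4.3).

Section 2 defines the problem. Sections 3 and 4 state the results, and Section 5 discusses their scope. Appendix A proves the lower bounds and Appendix B the upper bounds.

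## 2 Explanations and Their Size

### 2.1 Two-Stage Stochastic Programs

Let $S$ be a set of $N$ scenarios, let $\mathcal P_0$ be the probability simplex on $S$, and let $X:=\{x\in\mathbb R^n_+:Ax=b\}$ be nonempty. Scenario $s$ has the recourse function
$$Q^s(x):=\min\{(f^s)^\top y: W^sy=h^s-T^sx,\ y\ge0\}=\max_{\pi\in\Pi^s}\,(h^s-T^sx)^\top\pi,$$
where $\Pi^s:=\{\pi\in\mathbb R^{m_2}:(W^s)^\top\pi\le f^s\}$. We assume that each $Q^s$ is finite on $X$. For $p\in\mathcal P_0$, let
$$X^*(p):=\arg\min_{x\in X}\Big\{c^\top x+\sum_{s\in S}p^sQ^s(x)\Big\}.$$
The initial distribution $\tilde p$ is uniform throughout.

### 2.2 Problem Statement

An *explanation* of $\tilde x\in X^*(\tilde p)$ is a vector $p\in\mathcal P_0$ with $\tilde x\in X^*(p)$. Its size is $|\operatorname{supp}(p)|$. We write $k_{\rm sparse}$ for the smallest size of an explanation, and $k_{\rm unit}$ for the smallest size of an explanation with $Np\in\mathbb Z^S$. Given a partition of $S$, a *cluster explanation* places the whole initial mass of each cluster on one of its members.

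Let $\rho$ be the dimension of the image of $\ker A$ under $x\mapsto(T^sx)_{s\in S}$. Proposition 2.4 of Belfer et al. (2026) states that
$$k_{\rm sparse}\le\rho+1\le n+1.\tag{2.1}$$

## 3 A Lower Bound for Perturbed Programs

Active first-stage constraints can account for part of a decision without the help of any scenario. We therefore state the bound in terms of $r(\tilde x)$, the dimension of the smallest face of $X$ containing $\tilde x$.

**Theorem 3.1.** *Suppose that every $\Pi^s$ is nonempty and bounded (complete recourse), and that $\|(T^s)^\top\pi\|_2\le L$ for all $s\in S$ and $\pi\in\Pi^s$. For Lebesgue-almost every $(h^s)_{s\in S}$, the following holds. Let $c$ be Gaussian with any mean and covariance $\sigma^2I$, where $\sigma>0$, and let $t\ge1$ be an integer. With probability at least*
$$1-2^n\,e^{L^2/(2\sigma^2)}\Big(\frac{e\,n^2}{tN}\Big)^t,$$
*every $\tilde x\in X^*(\tilde p)$ satisfies*
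$$k_{\rm sparse}\ge\frac{r(\tilde x)-t+2}{2},\qquad k_{\rm unit}\ge r(\tilde x)-t+1.$$

The proof is in Appendix A.2. It shows that the recourse functions have exactly $r(\tilde x)$ kinks at $\tilde x$, counted by dimension, and that these are unlikely to accumulate in a few scenarios. A selected scenario then typically supplies at most two degrees of freedom: its probability and one kink.

For fixed $n$, $L$ and $\sigma$, the choice $t=1$ gives failure probability $O(1/N)$. If $\tilde x>0$, then $r(\tilde x)=\dim\ker A\ge\rho$, so outside the failure event
$$\frac{\rho+1}{2}\le k_{\rm sparse}\le\rho+1 .$$

The theorem also applies in growing dimension. If $L/\sigma=O(\sqrt n)$ and $N/n\to\infty$, taking $t=\lceil\varepsilon n\rceil$ for arbitrarily small $\varepsilon$ gives $k_{\rm sparse}\ge r(\tilde x)/2-o(n)$ with probability tending to one.

## 4 Sharp Thresholds for the Newsvendor Problem

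Section 4.1 introduces the model, Section 4.2 states the thresholds, and Section 4.3 interprets them.

### 4.1 The Model

A newsvendor orders $n$ items and pays a penalty for unmet demand. The problem separates across items, so we may scale each penalty to one without changing $X^*(p)$:
$$\min_{x\ge0}\ \sum_{i=1}^n\Big(c_ix_i+\sum_{s\in S}p^s(h_i^s-x_i)^+\Big).\tag{4.1}$$
This is a TSSP with simple recourse and $\rho=n$. Limits are taken as $n\to\infty$, and "w.h.p." means with probability tending to one.

**Assumption 4.1.** The constants $\eta\in(0,1/2)$ and $\gamma\in[1,\infty)$ are fixed.

- The sample size satisfies $N\ge2n$ and $\log N/\log n\to\gamma$.
- The costs satisfy $c_i\in[\eta,1-\eta]$ and $Nc_i\notin\mathbb Z$.
- All demands $h_i^s$ are independent. Those of item $i$ share an atomless distribution on $(0,\infty)$, which may depend on $i$.

For each item, rank the scenarios by decreasing demand. The $n$ rankings are independent uniform permutations. Let $U_i(j)$ be the set of the first $j$ scenarios for item $i$, and write $p(U):=\sum_{s\in U}p^s$. An order $x_i$ is optimal under $p$ if and only if
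$$p(\{s:h_i^s>x_i\})\le c_i\le p(\{s:h_i^s\ge x_i\}).\tag{4.2}$$

Put $a_i:=\lfloor Nc_i\rfloor$. We call the scenario $\tau(i)$ of rank $a_i+1$ the *critical scenario* of item $i$. By (4.2), the initial problem has the unique solution $\tilde x_i=h_i^{\tau(i)}$.

We call the costs *generic* if $1,c_1,\dots,c_n$ are linearly independent over $\mathbb Q$. Almost every cost vector is generic.

### 4.2 How Many Scenarios Are Needed?

**Theorem 4.2.** *Let Assumption 4.1 hold.*

*(i) If the costs are generic, then*
$$\frac{k_{\rm sparse}}{n}\longrightarrow\frac{2\gamma-1}{4\gamma-3}\quad\text{in probability.}$$
*The upper bound does not require generic costs.*

*(ii) If $\gamma>1$, then*
$$\frac{k_{\rm unit}}{n}\longrightarrow\max\Big\{1,\frac{2\gamma-1}{4\gamma-4}\Big\}\quad\text{in probability.}$$

*(iii) Let $S$ be partitioned into $k$ clusters, independently of the demands. If $k\le N/2$ and $k=o(n^2)$, then w.h.p. no cluster explanation exists.*

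**Table 1:** The limits in Theorem 4.2.

| $\gamma$ | $1$ | $5/4$ | $3/2$ | $2$ | $3$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| $k_{\rm sparse}/n$ | $1$ | $3/4$ | $2/3$ | $3/5$ | $5/9$ | $1/2$ |
| $k_{\rm unit}/n$ | – | $3/2$ | $1$ | $1$ | $1$ | $1$ |

The limits depend neither on the demand distributions nor on $\eta$. Larger samples have shorter explanations: the sparse constant decreases from the upper bound (2.1) toward the constant $1/2$ of Theorem 3.1. The unit model gains no constant factor over (2.1), and for $1<\gamma<3/2$ it exceeds that bound by a constant factor.

Below the sparse threshold, approximate recovery is also limited. We say that $x_i$ is *within $\Delta$ ranks* of $\tilde x_i$ if it lies between the demands of ranks $a_i+1+\Delta$ and $a_i+1-\Delta$, endpoints included.

**Proposition 4.3.** *Let Assumption 4.1 hold with generic costs. Fix $\kappa$ and $y$ such that*
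$$0<\kappa<\frac{2\gamma-1}{4\gamma-3},\qquad 0\le y<\gamma-\frac12-\frac{(\gamma-1)\kappa}{1-\kappa}.$$
*Then w.h.p., for every $p\in\mathcal P_0$ with $|\operatorname{supp}(p)|\le\kappa n$ and every $x\in X^*(p)$, some $x_i$ is not within $\lfloor n^y\rfloor$ ranks of $\tilde x_i$.*

The range of $y$ is nonempty for every such $\kappa$, so Proposition 4.3 implies the lower bound in Theorem 4.2(i).

**Remark 4.4.** Irrational costs are not essential. Theorem 4.2(i) and Proposition 4.3 also hold for random costs satisfying Assumption 4.1, provided that they are independent of each other and of the demands, and that no value has probability above $N^{-2}$. Costs with $O(\log n)$ random digits therefore suffice (Appendix A.3).

### 4.3 Where Do the Constants Come From?

The following informal count motivates the proofs. With $k$ scenarios, the $k-1$ free probabilities can be tuned to satisfy (4.2) for $k-1$ items. For each other item, the cumulative probability must cross $c_i$ exactly at the critical scenario, which happens with probability about $\sqrt n/N$. There are roughly $(N/n)^k$ supports. The balance
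$$(N/n)^k\,(\sqrt n/N)^{n-k}\approx1$$
gives the sparse constant.

In the unit model no item can be settled by tuning, but there are roughly $(N/n)^{2k}$ weighted supports. This gives $(2\gamma-1)/(4\gamma-4)$. The additional bound of $1$ arises because every critical scenario must be kept.

The main work is to show that these counts are attained. We construct artificial scenarios that complete a set of critical scenarios to an explanation. We then show that their distribution is spread out enough for the actual sample to contain such a completion.

## 5 Discussion and Future Work

In the models studied here, exact explanations typically have size proportional to the number of free first-stage variables. This holds whatever method is used to compute them. The restrictions that make probabilities easier to interpret have a further cost. On the newsvendor problem with $\gamma>1$ and generic costs, it is a constant factor for the unit model and an unbounded factor for demand-independent partitions.

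The results have three limitations.

- They concern non-degenerate costs. If all $c_i$ equal $1/2$, any two scenarios lying on opposite sides of $\tilde x$ in every coordinate form an explanation. The test families of Belfer et al. (2026) fall outside our assumptions, so the small explanations reported there do not contradict our bounds.
- The sharp constants use independence across items. We do not know them for correlated demands or network recourse.
- The upper bounds for $\gamma>1$ are existence results. Whether a polynomial-time algorithm reaches these thresholds remains open.

## A Proofs of the Lower Bounds

### A.1 Preliminaries

We put $\theta:=\gamma-1$. The letter $C$ denotes constants that depend only on fixed parameters such as $\eta$, $\gamma$ and $\varepsilon$, and may change between occurrences. A factor $n^{o(n)}$ stands for $\exp(o(n\log n))$. In asymptotic arguments, $n$ is sufficiently large.

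Let $\xi_j$ be independent Bernoulli variables with parameters in $[\eta,1-\eta]$. For $v\ne0$, $y\in\mathbb R$ and $t\ge0$, the Berry–Esseen inequality gives
$$\Pr\Big(\Big|\sum_jv_j\xi_j-y\Big|\le t\Big)\le C\,\frac{t+\|v\|_\infty}{\|v\|_2}.\tag{A.1}$$

Let $\mathrm B_{\nu,q'}$ be the binomial mass function. If $q=\ell/\nu$ and $q'$ lie in $[\eta/4,1-\eta/4]$, Stirling's formula gives
$$\mathrm B_{\nu,q'}(\ell)=\frac{e^{O(1/\nu)-\nu\,\mathrm{KL}(q\|q')}}{\sqrt{2\pi\nu q(1-q)}},\qquad 0\le\mathrm{KL}(q\|q')\le C(q-q')^2.\tag{A.2}$$

**Lemma A.1.** *Let $\nu$ be large, $q=\ell/\nu\in[\eta/2,1-\eta/2]$ and $j\le\nu/2$. Draw a uniform vector of $\{0,1\}^\nu$ with $\ell$ ones. The law of any $j$ fixed coordinates is pointwise at most $e^{Cj/\nu}$ times the law of $j$ independent Bernoulli$(q)$ variables.*

*Proof.* We may assume $j\ge1$. For a pattern with $u$ ones, the ratio of the two laws is $\mathrm B_{\nu-j,q}(\ell-u)/\mathrm B_{\nu,q}(\ell)$. The numerator is largest at the mode, which is $(\nu-j)q+O(1)$. By (A.2), the ratio is at most $e^{O(1/\nu)}\sqrt{\nu/(\nu-j)}\le e^{Cj/\nu}$. ∎

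For $q\in[0,1]^n$, let $\mu_q$ be the product distribution on $\{0,1\}^n$ with mean $q$.

**Lemma A.2.** *For $q,q'\in[\eta/2,1-\eta/2]^n$ and $y>C\|q-q'\|_2^2$,*
$$\mu_q\{z:\mu_q(z)>e^y\mu_{q'}(z)\}\le\exp\Big(-\frac{y^2}{C\|q-q'\|_2^2}\Big).$$

*Proof.* Under $\mu_q$, the variable $\log(\mu_q/\mu_{q'})$ is a sum of independent terms. The $i$th term has mean at most $C(q_i-q_i')^2$ and range at most $C|q_i-q_i'|$. Apply Hoeffding's inequality. ∎

### A.2 Proof of Theorem 3.1

The polyhedron $X$ has at most $2^n$ nonempty faces. Fix a face $\Phi$ of dimension $r$, and consider decisions in its relative interior. The claim is trivial for $r=0$, so let $r\ge1$.

Let $V$ be the direction space of $\Phi$ and $P_V$ the orthogonal projection onto $V$. For $x\in\operatorname{aff}\Phi$, let $\Pi^s(x)$ be the optimal face of $\Pi^s$, and set
$$K^s:=-P_V(T^s)^\top\Pi^s,\qquad D^s(x):=-P_V(T^s)^\top\Pi^s(x),\qquad d_s(x):=\dim D^s(x).$$
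The polytope $D^s(x)$ is the subdifferential at $x$ of the restriction of $Q^s$ to $\operatorname{aff}\Phi$. Only finitely many tuples $(D^s(x))_{s\in S}$ occur. If $x\in\operatorname{relint}\Phi$ belongs to $X^*(p)$, then
$$-P_Vc\in\sum_sp^sD^s(x).\tag{A.3}$$

*Step 1: generic right-hand sides.* Fix a face $\Psi^s$ of each $\Pi^s$. If $\Pi^s(x)=\Psi^s$, then $h^s-T^sx$ is orthogonal to the direction space of $\Psi^s$. The vectors $(h^s)_s$ for which this holds for all $s$ at some $x\in\operatorname{aff}\Phi$ lie in an affine space of dimension at most $r+\sum_s(m_2-\dim\Psi^s)$. This is a null set if $\sum_s\dim\Psi^s>r$. After excluding finitely many null sets, we have
$$\sum_sd_s(x)\le r\qquad\text{for all }x\in\operatorname{aff}\Phi.\tag{A.4}$$

Call a tuple $(D^s(x))_s$ a *cell* if its Minkowski sum has dimension $r$. By (A.4), a cell has $\sum_sd_s=r$, and the direction spaces of its members form a direct sum.

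*Step 2: volumes of cells.* Let $\lambda\in\mathbb R^S$ be positive. For $g\in\sum_s\lambda_sK^s$, the dual formula for $Q^s$ shows that $\sum_s\lambda_sQ^s(x)-g^\top x$ is bounded below on $\operatorname{aff}\Phi$. This function is polyhedral, so it attains its minimum at some $x$, and then $g\in\sum_s\lambda_sD^s(x)$. If $g$ is interior to this last set in $V$, then $x$ is the only minimizer.

The weighted sums of the cells therefore partition $\sum_s\lambda_sK^s$ up to a null set. By the direct-sum property,
$$\operatorname{vol}_r\Big(\sum_s\lambda_sK^s\Big)=\sum_{\text{cells}}\operatorname{vol}_r\Big(\sum_sD^s\Big)\prod_s\lambda_s^{d_s}.$$
By Minkowski's theorem (Schneider 2014, Sec. 5.1), the left side also equals
$$\sum_{(s_1,\dots,s_r)\in S^r}\operatorname{MV}(K^{s_1},\dots,K^{s_r})\,\lambda_{s_1}\cdots\lambda_{s_r}.$$
Mixed volumes are monotone, so each of them is at most the volume $v_r$ of an $r$-dimensional ball of radius $L$.

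Call a cell *bad* if $d_s>0$ for at most $r-t$ scenarios. Compare the coefficients of the two polynomials and set $\lambda=\tilde p$. The weighted sums of the bad cells then have total volume at most $v_r$ times the probability that $r$ uniform draws from $S$ take at most $r-t$ distinct values. This event requires $t$ draws to repeat earlier values, so its probability is at most
$$\binom rt\Big(\frac rN\Big)^t\le\Big(\frac{en^2}{tN}\Big)^t.$$

The density of $P_Vc$ is at most $(2\pi\sigma^2)^{-r/2}$. With $y=L^2/(2\sigma^2)$,
$$(2\pi\sigma^2)^{-r/2}\,v_r=\frac{y^{r/2}}{\Gamma(r/2+1)}\le e^y.$$
Thus $-P_Vc$ lies in the weighted sum of a bad cell with probability at most $e^y(en^2/(tN))^t$.

*Step 3: counting dimensions.* Consider the sets $\operatorname{conv}\bigcup_{s\in P}D^s(x)$ for $P\subseteq S$, and the sets $\sum_sp^sD^s(x)$ for $p\in\mathcal P_0$ with $Np$ integral. There are finitely many of them. Almost surely, $-P_Vc$ avoids all those of dimension below $r$.

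Assume that it does, and that it avoids the bad cells. Let $\tilde x\in X^*(\tilde p)\cap\operatorname{relint}\Phi$. By (A.3), its tuple is a cell, and $d_s>0$ for at least $r-t+1$ scenarios. Hence $\sum_s(d_s-1)^+\le t-1$.

Let $p$ be an explanation with support $P$. By (A.3), the set $\operatorname{conv}\bigcup_{s\in P}D^s(\tilde x)$ contains $-P_Vc$, so it has dimension $r$. Therefore
$$r\le|P|-1+\sum_{s\in P}d_s\le2|P|+t-2.$$
If $Np$ is integral, then $\sum_sp^sD^s(\tilde x)$ has dimension $r$, so $P$ contains every $s$ with $d_s>0$. A union bound over the faces completes the proof. ∎

### A.3 Proof of Proposition 4.3 and Remark 4.4

The *crossing rank* of item $i$ under $p$ is the smallest $r$ with $p(U_i(r))>c_i$. The next lemma is a form of the classical square-root bound on the total influence of a monotone Boolean function.

**Lemma A.3.** *Fix $p\in\mathcal P_0$ with support size $j\le N/2$, and fix $r$ with $(r-1)/N\in[\eta/2,1-\eta/2]$. The crossing rank of an item equals $r$ with probability at most $C\sqrt j/N$.*

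*Proof.* Condition on the relative order of the $j$ supported scenarios. This determines an index $l$ such that the crossing occurs at the $l$th of them. The set of ranks that they occupy is still uniform.

The probability that exactly $l-1$ of these ranks are below $r$ is hypergeometric. By Lemma A.1 and the bound $\max_u\mathrm B_{j,q}(u)\le C/\sqrt j$, it is at most $C/\sqrt j$. Given this event, rank $r$ is occupied with probability at most $j/(N-r+1)\le Cj/N$. ∎

*Proof of Proposition 4.3.* Put $k=\lfloor\kappa n\rfloor\le N/2$ and $\Delta=\lfloor n^y\rfloor=o(N)$. If the conclusion fails, then by (4.2) some $p\in\mathcal P_0$ with support size at most $k$ satisfies
$$p(U_i(a_i-\Delta))\le c_i\le p(U_i(a_i+1+\Delta)),\qquad i=1,\dots,n.\tag{A.5}$$

The solutions of (A.5) in $\mathcal P_0$ supported within $\operatorname{supp}(p)$ form a polytope. Take a vertex, with support $P$ of size $j\le k$. Its restriction to $P$ is the unique solution of $p(P)=1$ together with $j-1$ tight inequalities from (A.5). These belong to distinct items: if both inequalities of an item are tight, then $P$ meets the two sets in the same scenarios, and the two equations coincide.

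Call the choice of $P$, of the $j-1$ items and of one side for each item a *basis*. The number of bases is at most
$$(eN/k)^k\,3^n=n^{\theta\kappa n+o(n)}.$$

Fix a basis and condition on the rankings of its items. We may assume that its equations have a unique solution $p$, and that $p$ is a probability vector. The entries of $p$ are rational combinations of $1$ and the costs of the basis items.

For any other item $i$, genericity implies that $c_i$ is not a sum of entries of $p$. Condition (A.5) then forces its crossing rank into $[a_i+1-\Delta,a_i+1+\Delta]$. By Lemma A.3, this has probability at most
$$C(2\Delta+1)\sqrt n/N=n^{y+1/2-\gamma+o(1)}<1.$$
There are at least $n-k$ such items, and their rankings are independent. The total failure probability is therefore at most
$$n^{[\theta\kappa+(1-\kappa)(y+1/2-\gamma)]\,n+o(n)}.$$
The bracket is negative by the choice of $y$. ∎

For Remark 4.4, condition also on the costs of the basis items. Genericity was used only to exclude $c_i=p(U_i(a_i+1+\Delta))$. Given the ranking of item $i$, the numbers $p(U_i(r))$ take at most $j+1$ values. The excluded event thus has probability at most $(j+1)/N^2\le1/N$, which is absorbed in the bound for each item.

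### A.4 Proof of the Lower Bound in Theorem 4.2(ii), and of Part (iii)

Let $p$ be an explanation with $Np$ integral. Since $Nc_i\notin\mathbb Z$, both inequalities in (4.2) are strict at $\tilde x_i$. Every item therefore has crossing rank $a_i+1$. In particular, $\operatorname{supp}(p)$ contains
$$K:=\{\tau(1),\dots,\tau(n)\}.$$

Suppose that $\gamma>1$. The $\tau(i)$ are independent and uniform, so the expected number of items that share their critical scenario is at most $n^2/N=o(n)$. Hence $k_{\rm unit}\ge|K|=n-o(n)$ w.h.p.

Next let $k=\lfloor\kappa n\rfloor$ for a fixed $\kappa>0$. The number of $p\in\mathcal P_0$ with $Np$ integral and support size at most $k$ is
$$\sum_{j\le k}\binom Nj\binom{N-1}{j-1}\le(eN/k)^{2k}.$$
By Lemma A.3, each of them is an explanation with probability at most $(C\sqrt n/N)^n$. The product of these bounds is $n^{(2\theta\kappa-\theta-1/2)n+o(n)}$. It tends to zero if $\kappa<(2\theta+1)/(4\theta)=(2\gamma-1)/(4\gamma-4)$. This proves the lower bound in (ii).

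For (iii), let $N_1,\dots,N_k$ be the cluster sizes. Call a pair of items *conflicting* if their critical scenarios are distinct and lie in the same cluster. Since the support must contain $K$, one conflicting pair rules out a cluster explanation. A given pair conflicts with probability
$$\alpha=\sum_l\frac{N_l(N_l-1)}{N^2}\ge\frac1k-\frac1N\ge\frac1{2k}.$$
Disjoint pairs are independent. Two pairs sharing one item both conflict with probability $\sum_lN_l(N_l-1)^2/N^3\le\alpha^{3/2}$. By Chebyshev's inequality, the probability of no conflict is
$$O\Big(\frac1{n^2\alpha}+\frac1{n\sqrt\alpha}\Big)=o(1).\qquad∎$$

## B Proofs of the Upper Bounds

For $\gamma=1$, the upper bound in Theorem 4.2(i) is (2.1). We therefore assume $\theta>0$. Throughout this appendix we condition on $\tau$. By Appendix A.4, we may assume that all but $o(n)$ items share their critical scenario with no other item.

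### B.1 Balancing and Decoupling

For $s\ne\tau(i)$, set $z_i^s:=\mathbf 1[h_i^s>\tilde x_i]$ and $g_i^s:=z_i^s-c_i$. Set $g_i^{\tau(i)}:=0$. We view items as rows and scenarios as columns. The rows $(z_i^s)_{s\ne\tau(i)}$ are independent, and row $i$ is uniform among the vectors with $a_i$ ones.

**Lemma B.1.** *Let $w\in\mathbb R_+^S$ be nonzero. If $|\sum_sw_sg_i^s|\le\eta\,w_{\tau(i)}$ for every $i$, then $p=w/\|w\|_1$ is an explanation.*

*Proof.* We have $p(U_i(a_i))-c_i=\sum_sp^sg_i^s-c_ip^{\tau(i)}$. Since $c_i\in[\eta,1-\eta]$, this number lies in $[-p^{\tau(i)},0]$. This is (4.2) at $\tilde x_i$. ∎

Write $\mu:=\mu_c$. For a binary matrix $\zeta$ with $n$ rows, $\mu(\zeta)$ denotes the product of the $\mu$-probabilities of its columns. Let $\mathcal K:=(g^s)_{s\in K}$ be the block of critical columns.

**Lemma B.2.**

*(a) The law of $(z_i^s)_{s\in K\setminus\{\tau(i)\}}$ is pointwise at most $e^{Cn/N}\le2$ times that of independent Bernoulli$(c_i)$ variables.*

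*(b) On an enlarged probability space, there are $\lfloor N/8\rfloor$ independent vectors with law $\mu$, independent of $\mathcal K$, such that w.h.p. each of them equals $z^s$ for some $s\notin K$.*

*Proof.* Part (a) follows from Lemma A.1, since $|K|\le n$ and $a_i/(N-1)=c_i+O(1/N)$.

For (b), reveal $\mathcal K$, and then further columns in a fixed order until $\lfloor N/2\rfloor$ columns are known. Given the past, the next column has law $\mu_q$, where $q_i$ is the fraction of ones among the unrevealed entries of row $i$. Hoeffding's inequality for sampling without replacement shows that w.h.p. $\|q-c\|_\infty\le(\log N)/\sqrt N$ at every step.

At each step, toss a fair coin and draw $y\sim\mu$, independently of the past. On heads, accept $y$ as the next column with probability $\min\{1,2\mu_q(y)/\mu(y)\}$. This gives each value $z$ probability at most $\mu_q(z)$. In the remaining cases, the column can therefore be drawn so that its overall law is $\mu_q$.

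A rejection on heads requires $\mu(y)>2\mu_q(y)$. When $q$ satisfies the bound above, Lemma A.2 shows that this has probability at most $\exp(-N/(Cn\log^2N))=o(1/N)$. Thus w.h.p. no rejection occurs and there are at least $N/8$ heads. Take the first $\lfloor N/8\rfloor$ vectors drawn on heads, completing the list with independent draws if necessary. ∎

### B.2 Two Tools

We use Theorem 1.6 of Frankston et al. (2021). Consider a hypergraph on a finite set $Y$, with repeated edges allowed and all edges of size at most $b$. Suppose that every $Y'\subseteq Y$ is contained in at most a fraction $\kappa^{-|Y'|}$ of the edges. The theorem states that a uniform subset of $Y$ of size $C\kappa^{-1}|Y|\log b$ contains an edge with probability tending to one as $b\to\infty$, where $C$ is universal.

**Lemma B.3.** *Let $\Lambda\ge1$, and let $Z$ be a random binary $n\times b$ matrix. Suppose that $\Pr(Z_J=\zeta)\le\Lambda^{|J|}\mu(\zeta)$ for every set $J$ of columns and every $\zeta$. With probability tending to one as $b\to\infty$, a list of $\lceil C\Lambda b\log b\rceil$ independent draws from $\mu$ contains all columns of some matrix in the support of $Z$.*

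*Proof.* Take a large finite set $Y$ and a map $\varphi:Y\to\{0,1\}^n$ such that $|\varphi^{-1}(z)|/|Y|\to\mu(z)$ as $|Y|\to\infty$. Replace each column of $Z$ by an independent uniform point of its fiber. This gives a random set of size at most $b$.

There are at most $b^j$ ways to assign $j$ given points of $Y$ to distinct columns. For large $|Y|$, the random set therefore contains these points with probability at most $(2\Lambda b/|Y|)^j$. Approximating its law by a rational one with the same support gives a hypergraph with $\kappa=|Y|/(4\Lambda b)$.

Apply the cited theorem and let $|Y|\to\infty$. The images under $\varphi$ of a fixed number of points sampled without replacement converge in law to independent draws from $\mu$. ∎

The second tool is a version of Kashin's theorem (see Litvak et al. 2005). Our entries are neither symmetric nor identically distributed, so we include a proof. It uses the standard split into compressible and incompressible vectors (Rudelson and Vershynin 2009).

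**Lemma B.4.** *Fix $\varepsilon>0$. Let $n'\ge n/2$ and $n'+\varepsilon n\le m\le3n$. Let $G$ be an $n'\times m$ matrix with independent entries, those of row $i$ being centered Bernoulli variables with parameter $c_i\in[\eta,1-\eta]$. With probability $1-e^{-\Omega(n)}$, the set $G[-1,1]^m$ contains the Euclidean ball of radius $m/\log n$ about the origin.*

*Proof.* The support function of this set is $f(u)=\|G^\top u\|_1$. We show that $f\ge tm$ on the unit sphere, where $t=1/\log n$.

With probability $1-e^{-\Omega(n)}$, we have $\|G\|\le C_0\sqrt m$ for a constant $C_0\ge1$ (Vershynin 2018, Thm. 4.4.5). On this event, $f$ is $C_0m$-Lipschitz.

For a fixed unit vector $u$, the coordinates $Y_s$ of $G^\top u$ are independent and centered, with variance at least $\eta/2$ and fourth moment at most $3$. The Paley–Zygmund and Chernoff inequalities give a constant $\alpha\in(0,1)$ with $\Pr(f(u)\le\alpha m)\le e^{-\alpha m}$.

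Put $\alpha_1=\alpha/(8C_0)$. Choose a constant $\alpha_2>0$ so small that the set $\Sigma$ of unit vectors with at most $\alpha_2n$ nonzero entries has an $\alpha_1$-net of size at most $e^{\alpha m/2}$. By a union bound and the Lipschitz property, with probability $1-e^{-\Omega(n)}$ we have $f\ge\alpha m/2$ at every point within distance $2\alpha_1$ of $\Sigma$.

Let $u$ be any other unit vector. Deleting its $\lfloor\alpha_2n\rfloor$ entries of largest absolute value leaves a vector $v$ with $\|v\|_2\ge\alpha_1$ and $\|v\|_\infty\le(\alpha_2n)^{-1/2}$. Conditioning on the deleted coordinates and applying (A.1) gives $\Pr(|Y_s|\le y)\le Cy$ for $y\ge n^{-1/2}$. Hence $\mathbb E\,e^{-|Y_s|/t}\le Ct$, and Markov's inequality yields
$$\Pr(f(u)\le2tm)\le(Ct)^m.$$
These unit vectors contain a $(t/C_0)$-net of themselves of size at most $(3C_0/t)^{n'}$. A union bound over this net costs at most $C^nt^{\varepsilon n}\le e^{-n}$. The Lipschitz property then gives $f\ge tm$ on all of them. ∎

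### B.3 The Planted Construction

Fix $\beta\ge0$ and $\varepsilon\in(0,1/4)$. Split the items into two sets $I$ and $E$, depending only on $\tau$. We will keep the critical scenarios of the items in $I$. Set
$$\nu:=\lceil\varepsilon n\rceil,\qquad H:=\lceil1/\eta\rceil+1,\qquad R:=\lceil\sqrt n/\log^2n\rceil.$$

We introduce two sets of artificial scenarios: a set $F$ of $\lceil\beta n\rceil+2\nu$ free columns, and a set $D$ of $\nu$ correcting columns. Put $B:=\tau(I)\cup F$ and $m:=|B|$. For artificial columns we also write $g^s=z^s-c$. Given $\mathcal K$, we generate $Z=(z^s)_{s\in F\cup D}$ as follows.

1. Draw the columns in $F$ independently from $\mu$. Let $G:=(g^s)_{s\in B}$.

2. For $i\in E$, draw $\xi_i$ independently and uniformly from $\{1,\dots,R\}$, and set
$$\ell_i:=\Big\lfloor\nu c_i-H\sum_{s\in B}g_i^s\Big\rfloor+\xi_i.$$

3. Compute weights $w\in[H-1,H+1]^B$ by a *weight rule*. This is a function of the rows of $G$ in $E$, of $(\ell_i)_{i\in E}$, and of an independent random seed $\omega$. Set $w_s:=1$ for $s\in D$.

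4. For $i\in I$, set
$$\ell_i:=\Big\lfloor\nu c_i-\sum_{s\in B}w_sg_i^s\Big\rfloor.$$

5. Independently for each $i$, draw $(z_i^s)_{s\in D}$ uniformly among the vectors with $\ell_i$ ones. If $\ell_i\notin[0,\nu]$, use the zero vector.

Let $q:=\ell/\nu$. Let $\mathcal G_0$ be the event that $\|q-c\|_\infty\le\eta/2$ and $\|q-c\|_2^2\le\sqrt{\log n}$.

This event has probability $1-o(1)$. Indeed, in Steps 2 and 4 the weights applied to row $i$ are bounded and independent of that row. Lemma B.2(a) gives $\mathbb E(\ell_i-\nu c_i)^2=O(n)$, so $\mathbb E\|q-c\|_2^2=O(1)$. The second condition follows from Markov's inequality. The first follows from Lemma B.2(a), Hoeffding's inequality and a union bound.

On $\mathcal G_0$, Steps 4 and 5 ensure that
$$\Big|\sum_{s\in B\cup D}w_sg_i^s\Big|\le1\qquad\text{for all }i\in I.\tag{B.1}$$
Since $\eta\,w_{\tau(i)}\ge1$ for $i\in I$, these items satisfy the condition of Lemma B.1.

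We next bound the law of $Z$. Given $\mathcal K$ and $\omega$, the rows in $E$ of a matrix $\zeta$ determine weights through the weight rule, with $\ell_i$ read as the row sum over $D$. Let $\chi(\zeta,\omega)$ be the indicator that $\zeta$ satisfies (B.1) with these weights.

**Lemma B.5.** *Uniformly in $\mathcal K$, $\omega$ and $\zeta$,*
$$\Pr(Z=\zeta,\ \mathcal G_0\mid\mathcal K,\omega)\le n^{|I|/2+o(n)}\,\mu(\zeta)\,\chi(\zeta,\omega).\tag{B.2}$$
*Moreover, if $J\subseteq F\cup D$ and $|F\setminus J|\ge\nu$, then*
$$\Pr(Z_J=\zeta_J,\ \mathcal G_0\mid\mathcal K)\le n^{o(n)}\mu(\zeta_J).\tag{B.3}$$

*Proof.* Suppose that the left side of (B.2) is positive. Then $\chi(\zeta,\omega)=1$, and $\zeta$ determines $\ell$ and $\xi$. The probability equals
$$\mu(\zeta_F)\,R^{-|E|}\prod_{i=1}^n\binom\nu{\ell_i}^{-1}=\mu(\zeta)\,R^{-|E|}\prod_{i=1}^n\mathrm B_{\nu,c_i}(\ell_i)^{-1}.$$
By (A.2) and the definition of $\mathcal G_0$, the last product is at most $(C\sqrt\nu)^ne^{C\nu\sqrt{\log n}}$. Since $\sqrt\nu/R\le\log^2n$, we obtain (B.2).

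To prove (B.3), sum (B.2) over the columns outside $J$. This amounts to drawing these columns independently from $\mu$ and bounding $\mathbb E\chi$. Condition on the rows in $E$, which fixes the weights. The rows in $I$ are then independent. Each contains at least $\nu$ random entries, and all weights lie in $[1,H+1]$. By (A.1),
$$\mathbb E\chi\le(C/\sqrt\nu)^{|I|},$$
which cancels the factor $n^{|I|/2}$ up to $n^{o(n)}$. Finally, average over $\omega$. ∎

The next proposition transfers the construction to the actual sample.

**Proposition B.6.** *Let $\mathcal G\subseteq\mathcal G_0$ be an event of the construction with probability $1-o(1)$. Suppose that, uniformly in $\mathcal K$ and $\zeta$,*
$$\Pr(Z=\zeta,\ \mathcal G\mid\mathcal K)\le n^{\theta\beta n+o(n)}\mu(\zeta).\tag{B.4}$$
*Then w.h.p. there is a matrix $\zeta$ with $\Pr(Z=\zeta,\mathcal G\mid\mathcal K)>0$ each of whose columns equals $z^s$ for some $s\in S\setminus K$.*

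*Proof.* Fix $\theta'$ with $\theta\beta/(\beta+\varepsilon)<\theta'<\theta$, and put $\Lambda:=n^{\theta'}$. Let $\mathcal G'$ be the intersection of $\mathcal G$ with the event
$$\mu_q(z^s)\le\sqrt\Lambda\,\mu(z^s)\qquad\text{for all }s\in D.\tag{B.5}$$

Given Steps 1–4 and $\mathcal G_0$, each column in $D$ has law $\mu_q$. By Lemma A.2, condition (B.5) then fails with probability at most $\nu\exp(-(\log n)^{3/2}/C)=o(1)$. Thus $\Pr(\mathcal G')=1-o(1)$, and w.h.p. the block $\mathcal K$ satisfies $\Pr(\mathcal G'\mid\mathcal K)\ge1/2$. Fix such a block.

We claim that, for every $J\subseteq F\cup D$,
$$\Pr(Z_J=\zeta_J,\ \mathcal G'\mid\mathcal K)\le\Lambda^{|J|}\mu(\zeta_J).\tag{B.6}$$
Write $j:=|J\cap D|$. There are three cases.

*Case 1: $j\le\nu/2$.* Condition on an outcome of Steps 1–4 in $\mathcal G_0$. Applying Lemma A.1 to each row shows that the columns in $J\cap D$ take their prescribed values with probability at most
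$$e^{Cnj/\nu}\prod_{s\in J\cap D}\mu_q(\zeta^s).$$
If one of these values violates (B.5), the contribution to (B.6) is zero. Otherwise, the bound is at most $(C\sqrt\Lambda)^j\mu(\zeta_{J\cap D})\le\Lambda^j\mu(\zeta_{J\cap D})$. The columns in $J\cap F$ take their prescribed values with probability $\mu(\zeta_{J\cap F})$, and (B.6) follows.

*Case 2: $j>\nu/2$ and $|F\setminus J|\ge\nu$.* Here $\Lambda^{|J|}\ge n^{\theta'\varepsilon n/2}$, so (B.6) follows from (B.3).

*Case 3: $|F\setminus J|<\nu$.* Here $|J|\ge(\beta+\varepsilon)n$. Sum (B.4) over the columns outside $J$ and use $\theta'(\beta+\varepsilon)>\theta\beta$.

By (B.6), the law of $Z$ given $\mathcal K$ and $\mathcal G'$ satisfies the hypothesis of Lemma B.3, with parameter $2\Lambda$ and $b=|F|+|D|=\Theta(n)$. That lemma requires $O(n^{1+\theta'}\log n)=o(N)$ independent draws from $\mu$. Lemma B.2(b) supplies them. ∎

We use Proposition B.6 as follows. Take an outcome in $\mathcal G$ with the actual block $\mathcal K$ and with $Z=\zeta$. Move the weight of each artificial column to a noncritical scenario with the same column, adding weights if a scenario is used more than once. This preserves the total weight, the weights of the critical scenarios and every sum $\sum_sw_sg_i^s$. The resulting vector in $\mathbb R_+^S$ has support size at most
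$$|\tau(I)|+(\beta+3\varepsilon)n+O(1).\tag{B.7}$$

### B.4 Proof of the Upper Bound in Theorem 4.2(i)

Take $\beta=1/(1+4\theta)$. Let $I$ consist of $\lfloor2\theta\beta n\rfloor<n/2$ items that share their critical scenario with no other item. Then $\tau(i)\notin B$ for $i\in E$. Since $(4\theta+1)\beta=1$,
$$m-|E|=2|I|+|F|-n\ge2\varepsilon n-2\ge\varepsilon n.$$

Let $G_E$ consist of the rows of $G$ in $E$. By Lemma B.2(a), its law is at most $e^{Cn^2/N}=e^{o(n)}$ times the law in Lemma B.4. Hence w.h.p. $G_E[-1,1]^m$ contains the ball of radius $m/\log n$.

For $i\in E$, Step 2 gives
$$r_i:=H\sum_{s\in B}g_i^s+\ell_i-\nu c_i\in(0,R].$$
Thus $\|r\|_2\le\sqrt n\,R\le m/\log n$, and w.h.p. the equation $G_E\delta=-r$ has a solution in $[-1,1]^B$.

The weight rule returns $w=H\mathbf 1+\delta$, where $\delta$ is the solution of least Euclidean norm in $[-1,1]^B$, or zero if there is none. Let $\mathcal G$ be the intersection of $\mathcal G_0$ with the event that a solution exists. On $\mathcal G$,
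$$\sum_{s\in B\cup D}w_sg_i^s=0\qquad\text{for all }i\in E.$$
Together with (B.1), this gives the condition of Lemma B.1 for every item.

Since $|I|/2\le\theta\beta n$, inequality (B.2) implies (B.4). By Proposition B.6 and (B.7), w.h.p.
$$k_{\rm sparse}\le\Big(\frac{2\theta+1}{4\theta+1}+3\varepsilon\Big)n+O(1).$$
As $\varepsilon$ is arbitrary and $\theta=\gamma-1$, this proves the upper bound. ∎

### B.5 Proof of the Upper Bound in Theorem 4.2(ii)

Take $I=\{1,\dots,n\}$, $E=\emptyset$ and $\beta=\max\{0,\frac1{4\theta}-\frac12\}$. Then $B=K\cup F$. Since $|K|=n-o(n)$, we have $m\ge(1+\beta)n$.

*The weight rule.* Put $M:=\lfloor N/(Hm+\nu)\rfloor=n^{\theta+o(1)}$, and define
$$\mathcal U:=\Big\{u\in\mathbb Z^B:\ \|u-HM\mathbf 1\|_\infty\le M,\ \ \sum_{s\in B}u_s=N-\nu M\Big\}.$$
The seed is a uniform element $u$ of $\mathcal U$, and the rule returns $w=u/M$. The total weight on $B\cup D$ is $N/M$, so the normalized weights are multiples of $1/N$.

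We first bound $|\mathcal U|$. Since $0\le N-(Hm+\nu)M\le(H+1)m$, some $u^0\in\mathcal U$ has all its entries in $[HM,HM+H+1]$. By the pigeonhole principle, at least $(M/2)^m/N$ vectors in $\{0,\dots,\lfloor M/2\rfloor\}^B$ have the same coordinate sum. Subtracting a fixed one of them from each, and adding $u^0$, gives distinct elements of $\mathcal U$. Therefore
$$|\mathcal U|\ge M^mn^{-o(n)}.\tag{B.8}$$

*Few seeds fit the same matrix.* Let $\psi(G)$ be the number of $v\in\mathbb Z^B$ with $\|v\|_\infty\le2M$ and $\|Gv\|_\infty\le2M$. If two seeds satisfy (B.1) for the same $\zeta$, their difference is such a vector. Hence
$$\sum_{u\in\mathcal U}\chi(\zeta,u)\le\psi(G).\tag{B.9}$$

Fix $v\ne0$ with $\|v\|_\infty\le2M$. Each row satisfies
$$\Pr(|(Gv)_i|\le2M)\le CM/\|v\|_2.$$
This is trivial if $\|v\|_2<4M$. Otherwise, deleting coordinate $\tau(i)$ leaves at least half of the norm of $v$, and the bound follows from (A.1) and Lemma B.2(a).

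For $\lambda\ge1$, a volume comparison shows that at most $(C\lambda)^m$ integer vectors have norm at most $\lambda\sqrt m$. Those of norm at most $\sqrt m$ contribute at most $C^m$ to $\psi$. Split the others into shells $\lambda\sqrt m/2<\|v\|_2\le\lambda\sqrt m$, where $\lambda$ is a power of two with $2\le\lambda\le4M$. The rows of $G$ are independent and $m\ge n$, so each shell contributes to $\mathbb E\psi$ at most
$$(C\lambda)^m\Big(\frac{CM}{\lambda\sqrt m}\Big)^n\le C^mM^mn^{-n/2}.$$
There are $O(\log n)$ shells, and thus
$$\mathbb E\psi\le n^{o(n)}\big(1+M^mn^{-n/2}\big).\tag{B.10}$$

*Conclusion.* Let $\mathcal G:=\mathcal G_0\cap\{\psi\le n\,\mathbb E\psi\}$. By Markov's inequality, $\Pr(\mathcal G)=1-o(1)$. The value of $\psi$ is determined by $\mathcal K$ and $Z$. Averaging (B.2) over the seed and using (B.8)–(B.10) gives
$$\Pr(Z=\zeta,\ \mathcal G\mid\mathcal K)\le n^{o(n)}\big(n^{n/2}M^{-m}+1\big)\mu(\zeta).$$

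We have $M^{-m}\le n^{-\theta(1+\beta)n+o(n)}$, and the choice of $\beta$ ensures that $\frac12-\theta(1+\beta)\le\theta\beta$. Hence (B.4) holds. By Proposition B.6, Lemma B.1, (B.1) and (B.7), w.h.p.
$$k_{\rm unit}\le(1+\beta+3\varepsilon)n+O(1).$$
Since $1+\beta=\max\{1,(2\gamma-1)/(4\gamma-4)\}$ and $\varepsilon$ is arbitrary, the proof of Theorem 4.2 is complete. ∎
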